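# A divergence example for the CCBM-GKB algorithm for inverse Cauchy problems with finite energy solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The CCBM-GKB algorithm of Gong, Wang, Huang and Zhang solves the Cauchy problem for the Laplace equation by Golub–Kahan bidiagonalization of a coupled complex boundary formulation. The problem is posed on Lipschitz domains with missing data in $H^{-1/2}\times H^{1/2}$, but the convergence theory assumes a square integrable flux. We show that, over the class of Lipschitz domains, this assumption cannot be weakened on the Sobolev scale. For all $1/2\le s<1$ and $0<p<1-s$ we construct a planar Lipschitz ring, smooth except at one point, and a finite energy solution with missing data in $H^{s-1}\times H^s$ for which the algorithm diverges. Along a sequence of noise levels $\delta\to0$, the integral of the Dirichlet data selected by the discrepancy principle is at least $\ln^p(1/\delta)$ in modulus, for every realization of the noise. We also prove that such a ring must depend on $s$ and cannot be of class $C^{1,\alpha}$. The construction turns a weight related to Steklov's problem on orthogonal polynomials into the arclength measure of a boundary.

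## 1. Introduction

We consider data completion for the Laplace equation in a disc with a hole. Let $B=\{|x|<2\}\subset\mathbb R^2$, and let $D$ be a Lipschitz Jordan domain with $\overline D\subset B$. We call $\Omega=B\setminus\overline D$ a *Lipschitz ring*. Its boundary $\Gamma$ consists of the accessible part $\Gamma_m=\partial B$ and the inaccessible part $\Gamma_u=\partial D$. The outer normal of $\Omega$ is $\nu$.

**Problem 1.** A harmonic function $u^\dagger\in H^1(\Omega)$ has known data $(\Phi,T)=(\partial_\nu u^\dagger,u^\dagger)\in L^2(\Gamma_m)^2$. Determine its flux and temperature
$$(\varphi^\dagger,t^\dagger)=(\partial_\nu u^\dagger,u^\dagger)|_{\Gamma_u}\in H^{-1/2}(\Gamma_u)\times H^{1/2}(\Gamma_u).$$

This problem is severely ill-posed [3, 4]. The coupled complex boundary method (CCBM) [2] searches for $\phi=(\varphi,t)$ in the real Hilbert space $X=L^2(\Gamma_u)^2$. It uses the boundary value problem
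$$\Delta\mathbf u=0\ \text{in }\Omega,\qquad \partial_\nu\mathbf u+i\mathbf u=\begin{cases}\Phi+iT&\text{on }\Gamma_m,\\ \varphi+it&\text{on }\Gamma_u.\end{cases}\tag{1}$$
Write $\operatorname{Im}\mathbf u=K\phi-f$, where $K\phi$ is the contribution of $\phi$ and $-f$ is that of $(\Phi,T)$. Requiring $\mathbf u$ to be real gives the equation $K\phi=f$, with $K:X\to L^2(\Omega)$.

Gong, Wang, Huang and Zhang [1] solve this equation by Golub–Kahan bidiagonalization (GKB). Let $\|f^\delta-f\|_{L^2(\Omega)}\le\delta$. The iterate $\phi_k^\delta=(\varphi_k^\delta,t_k^\delta)$ minimizes $\|K\phi-f^\delta\|_{L^2(\Omega)}$ over $\operatorname{span}\{(K^*K)^jK^*f^\delta:0\le j<k\}$. For a fixed $\tau>1$, the iteration stops at the first $k=k(\delta)$ with
$$\|K\phi_k^\delta-f^\delta\|_{L^2(\Omega)}\le\tau\delta.\tag{2}$$
The convergence results in [1] are stated for Lipschitz domains under the following hypothesis.

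**Assumption 1.** $(\varphi^\dagger,t^\dagger)\in X$.

On the scale $H^{s-1}(\Gamma_u)\times H^s(\Gamma_u)$, Assumption 1 corresponds to $s=1$, whereas Problem 1 provides only $s=1/2$. We ask how much of this gap can be closed.

Under Assumption 1, convergence is an instance of Nemirovskii's theorem on conjugate gradients [5, 6]. There are reasons to expect convergence in a weaker norm without it. The experiment in [1, Section 4.2.1] reconstructs a discontinuous temperature on a circle. Moreover, regularization in too strong a norm is known to work for many finitely smoothing operators, by results of Natterer [7], Hofmann and Mathé [8], and Miller and Hohage [9]. Those results compare the operator from both sides with a norm of finite negative order, which is not possible for Problem 1. Boundary singularities have been studied for the Cauchy problem by Bourgeois and Chesnel [10], for a method whose search space contains the solution. We know of no earlier counterexample for CCBM-GKB in the setting of Problem 1.

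We prove that none of the gap can be closed uniformly over Lipschitz domains.

- For every $1/2\le s<1$ and $0<p<1-s$ there are a Lipschitz ring and a solution of Problem 1 with missing data in $H^{s-1}\times H^s$ such that
$$\Big|\int_{\Gamma_u}t_{k(\delta)}^\delta\,d\sigma\Big|\ge\ln^p(1/\delta)$$
along a sequence $\delta\to0$, whatever the noise (Theorem 4.7). The ring is smooth except at one point and arbitrarily close to the annulus used in [1].
- On each fixed Lipschitz ring there is $s_0<1$ such that $t_{k(\delta)}^\delta\to t^\dagger$ in $H^{-1/2}(\Gamma_u)$ whenever $t^\dagger\in H^s(\Gamma_u)$ with $s>s_0$. On a $C^{1,\alpha}$ ring this convergence holds for every solution of Problem 1 (Theorem 3.2). Thus the example needs both its dependence on $s$ and its singular point.

The idea is as follows. In conformal coordinates, arclength on $\Gamma_u$ is a measure $w\,d\theta$ on the unit circle. The data determine the Fourier modes up to an order $n$ proportional to $\ln(1/\delta)$. The computed flux behaves like the projection of $\varphi^\dagger$ onto trigonometric polynomials of degree $n$ in $L^2(w\,d\theta)$. A narrow notch in the hole places a long piece of boundary within one wavelength, so a flux of unit size there produces a temperature far larger than $1/n$. We corrugate the walls of the notch so that the projection sends such a flux into it.

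The weight that does this is modelled on counterexamples to Steklov's conjecture. These began with Rakhmanov [11]. The device of combining a polynomial approximation of $(1-z)^\alpha$ with its reversed polynomial comes from Aptekarev, Denisov and Tulyakov [12] and Denisov [13]. Our contribution is to realize such weights by a Lipschitz boundary and to transfer their effect to the nonlinear iteration.

Section 2 expresses the CCBM in conformal coordinates. Section 3 gives a comparison estimate for GKB and the convergence result. Section 4 contains the example, and Section 5 concludes. Two technical proofs are in the Appendix.

## 2. A reformulation of the CCBM in conformal coordinates

We write $\|\cdot\|_{s,G}$ for the norm of $H^s(G)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $X$. Arclength is $d\sigma$. Constants $C,c>0$ may change from line to line and are independent of $\delta$ and of the frequency $n$.

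For $\xi\in X$, the *state* of $\xi$ is the solution $u_1+iu_2$ of (1) with $\phi=\xi$ and $\Phi=T=0$. Thus $K\xi=u_2$, and
$$\partial_\nu u_1=u_2,\quad u_1=-\partial_\nu u_2\quad\text{on }\Gamma_m,\qquad \xi=(\partial_\nu u_1-u_2,\ u_1+\partial_\nu u_2)\quad\text{on }\Gamma_u.\tag{3}$$
From [1, Section 2] we use only the well-posedness of (1) and the injectivity of $K$. In particular,
$$\|u_l\|_{1,\Omega}+\|\partial_\nu u_l\|_{0,\Gamma}\le C\|\xi\|\quad(l=1,2),\qquad \|f\|_{0,\Omega}\le C(\|\Phi\|_{0,\Gamma_m}+\|T\|_{0,\Gamma_m}).\tag{4}$$
Let $f[u]$ be the right-hand side generated by the data of a real harmonic function $u$ on $\Gamma_m$. If $u\in H^1(\Omega)$ and $\partial_\nu u\in L^2(\Gamma)$, then $K$ maps $(\partial_\nu u,u)|_{\Gamma_u}$ to $f[u]$.

Let $\psi$ map $\{1<|z|<R\}$ conformally onto $\Omega$, with the unit circle $\mathbb T$ corresponding to $\Gamma_u$. We identify functions through $\psi$ and use two classical facts.

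- The map $\psi$ extends to a homeomorphism of the closures, and conformally across $|z|=R$. On $\Gamma_u$ we have $d\sigma=w\,d\theta$, where $w=|\psi'|$ is positive a.e. and belongs to $L^q(\mathbb T)$ for some $q\in(1,2)$. If $\Gamma_u$ is $C^{1,\alpha}$, then $w$ and $1/w$ are bounded. See [14, Chapters 3 and 7]; note that $\psi$ is the exterior Riemann map of $D$ composed with a map that is conformal across $\mathbb T$.
- If $u\in H^1(\Omega)$ is harmonic and $u|_{\Gamma_u}\in H^1(\Gamma_u)$, then Nečas's theorem [15, Theorem 4.24] gives
$$\|\partial_\nu u\|_{0,\Gamma_u}\le C(\|u\|_{1,\Gamma_u}+\|u\|_{1,\Omega}).\tag{5}$$
Taking $u=\ln|\psi^{-1}|$ shows that $1/w\in L^1(\mathbb T)$.

By conformal invariance of the Dirichlet integral, $H^{1/2}(\Gamma_u)=H^{1/2}(\mathbb T)$.

Below, $L^r$ means $L^r(\mathbb T,d\theta)$. We denote by $\hat h(j)$ the Fourier coefficients of $h$, by $S_nh$ its partial sums, and by $\tilde h$ its conjugate function. The operator $\Lambda$ is the Fourier multiplier $|j|$. The operator $\Lambda^{-1}$ is the multiplier $1/|j|$ with the zero mode deleted. The Hausdorff–Young and Hölder inequalities give
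$$\sum_{|j|>n}\frac{|\hat h(j)|}{|j|}+\|h-S_nh\|_{-1/2,\mathbb T}\le C_r\,n^{-(1-1/r)}\|h\|_{L^r},\qquad 1<r<2.\tag{6}$$
In particular, $\Lambda^{-1}:L^r\to C(\mathbb T)$ and the embedding $L^r\subset H^{-1/2}(\mathbb T)$ are compact.

For $g\in H^{1/2}(\mathbb T)$, let $\mathcal Ug\in H^1(\Omega)$ be the harmonic function $\sum_j\hat g(j)|z|^{-|j|}e^{ij\theta}$. Its Cauchy data on $\Gamma_u$ are
$$\mathcal Cg=(w^{-1}\Lambda g,\ g),$$
and (4) gives
$$\|f[\mathcal Ug]\|_{0,\Omega}\le C\sum_j(1+|j|)R^{-|j|}|\hat g(j)|.\tag{7}$$
So high modes are almost invisible in the data. The next lemma shows that low modes are visible at the same exponential scale.

**Lemma 2.1.** *Let $\xi\in X$ have state $u_1+iu_2$. Let $p_1,p_2$ be real trigonometric polynomials of degree at most $n$, where $n\ge1$, and put $A_n=n^4R^n(\|p_1\|_{L^1}+\|p_2\|_{L^1})$. Then*
$$\Big|\int_{\Gamma_u}p_1\,\partial_\nu u_1\,d\sigma+\int_{\mathbb T}p_2u_1\,d\theta\Big|\le CA_n\|K\xi\|_{0,\Omega}.\tag{8}$$
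*If $\mathcal Cg\in X$, then*
$$|\langle\mathcal Cg,\xi\rangle|\le C\big(\|w^{-1}\Lambda g-p_1\|_{0,\Gamma_u}+\|wg-p_2\|_{-1/2,\mathbb T}\big)\|\xi\|+C\big(A_n+\|g\|_{L^1}\big)\|K\xi\|_{0,\Omega}.\tag{9}$$

**Proof.** Let $\omega$ be harmonic in $\mathbb C\setminus\{0\}$, with value $p_1$ and radial derivative $p_2$ on $\mathbb T$. Viewed on $\Omega$, it satisfies $\partial_\nu\omega=-p_2/w$ on $\Gamma_u$. Its derivatives of order at most three are bounded by $CA_n$ in the part of $\overline\Omega$ near $\Gamma_m$. By Green's formula and (3), the expression in (8) equals
$$\int_{\Gamma_u}(\omega\,\partial_\nu u_1-u_1\partial_\nu\omega)\,d\sigma=-\int_{\Gamma_m}(\omega u_2+\partial_\nu\omega\,\partial_\nu u_2)\,d\sigma.$$
Choose $\zeta$ supported near $\Gamma_m$, with $\zeta=\partial_\nu\omega$ and $\partial_\nu\zeta=-\omega$ on $\Gamma_m$, and $\|\zeta\|_{C^2}\le CA_n$. The right-hand side is then $\int_\Omega u_2\Delta\zeta\,dx$, which proves (8).

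Put $U=\mathcal Ug$. By (3),
$$\langle\mathcal Cg,\xi\rangle=\int_{\Gamma_u}(\partial_\nu U\,\partial_\nu u_1+gu_1)\,d\sigma+\int_{\Gamma_u}(U\partial_\nu u_2-u_2\partial_\nu U)\,d\sigma.$$
The last integral equals $\int_\Omega u_2\Delta(\chi U)\,dx$, where $\chi$ is a fixed cutoff equal to $1$ near $\Gamma_m$ and $0$ near $\Gamma_u$. It is bounded by $C\|g\|_{L^1}\|u_2\|_{0,\Omega}$. From the first integral subtract the expression in (8). Since $\|\partial_\nu u_1\|_{0,\Gamma_u}+\|u_1\|_{1/2,\mathbb T}\le C\|\xi\|$, we obtain (9). ∎

## 3. The GKB iteration for solutions outside the search space

### 3.1. A comparison estimate

When Assumption 1 fails, we compare the output with an element of $X$ that has almost the same data.

**Lemma 3.1.** *Let $0<\tau_0<\tau$. Suppose that $x\in X$ satisfies $\|f^\delta-Kx\|_{0,\Omega}\le\tau_0\delta$ and*
$$|\langle x,\xi\rangle|\le A_0\|\xi\|+A_1\|K\xi\|_{0,\Omega}\qquad\text{for all }\xi\in X.\tag{10}$$
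*Then $k(\delta)$ is finite and*
$$\|\phi_{k(\delta)}^\delta-x\|\le C\big(A_0+\sqrt{A_1\delta}\big),$$
*where $C$ depends only on $\tau$ and $\tau_0$.*

This is a form of Nemirovskii's estimate [5], and we claim no novelty for it. Appendix A.1 gives a proof, which uses the interpolated residual polynomials of Hucker and Reiß [16].

### 3.2. Convergence on a fixed ring

**Theorem 3.2.** *Let $\Omega$ be a Lipschitz ring with $w\in L^q$, $1<q<2$, and put $\kappa=1-1/q$. Let $u^\dagger$ solve Problem 1. Assume that either*

*(i) $t^\dagger\in H^s(\Gamma_u)$ for some $s\in(1-\kappa/4,1)$, or*

*(ii) $\Gamma_u$ is of class $C^{1,\alpha}$ for some $\alpha>0$.*

*Then $t_{k(\delta)}^\delta\to t^\dagger$ in $H^{-1/2}(\Gamma_u)$ as $\delta\to0$, uniformly over $\|f^\delta-f\|_{0,\Omega}\le\delta$. In particular, the integral of $t_{k(\delta)}^\delta$ over $\Gamma_u$ converges.*

**Proof.** Let $N=\lceil\ln(1/\delta)/\ln R\rceil$. We first choose $\bar t$ with $S_{2N}\bar t=S_{2N}t^\dagger$ and $\bar t\to t^\dagger$ in $L^2(\Gamma_u)$, and we estimate $m=1+\|\mathcal C\bar t\|$.

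In case (i), mollification in arclength gives $t^\dagger=t_0+t_1$ with
$$\|t_0\|_{0,\Gamma_u}\le CN^{-2s},\qquad\|t_1\|_{1,\Gamma_u}\le CN^{2-2s}.$$
Take $\bar t=t_1+S_{2N}t_0$. Since $1/w\in L^1$, we have $\|t_0\|_{L^1}\le CN^{-2s}$. Hence $\|S_{2N}t_0\|_{L^\infty}\le CN^{1-2s}\to0$ and $\|\Lambda S_{2N}t_0\|_{L^\infty}\le CN^{2-2s}$. Together with (5), this gives $m\le CN^{2-2s}$. In case (ii), take $\bar t=S_{2N}t^\dagger$, for which $m\le CN^{1/2}$.

The function $u^\dagger-\mathcal Ut^\dagger$ vanishes on $\Gamma_u$, so its Cauchy data $x_0$ belong to $X$ by (5). Put $x=x_0+\mathcal C\bar t$. By (7), $\|Kx-f\|_{0,\Omega}=o(\delta)$. Lemma 3.1 with $A_0=\|x\|$ and $A_1=0$ shows that $\xi=\phi_{k(\delta)}^\delta-x$ satisfies $\|\xi\|\le Cm$. Also $\|K\xi\|_{0,\Omega}\le C\delta$ by (2).

Let $u_1+iu_2$ be the state of $\xi$. Then $t_{k(\delta)}^\delta-\bar t=u_1+\partial_\nu u_2$ on $\Gamma_u$. The multiplicative trace inequality gives
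$$\|\nabla u_2\|_{0,\Omega}^2=\int_\Gamma u_2\,\partial_\nu u_2\,d\sigma\le C\delta^{1/2}m^{3/2}\to0.$$
Thus $\partial_\nu u_2\to0$ in $H^{-1/2}(\Gamma_u)$.

By (8), $|\hat u_1(j)|\le CN^4R^{N/2}\delta$ for $|j|\le N/2$, so the sum of these modes tends to zero uniformly. For $j\ne0$, write the $j$th mode of $u_1$ as $a_j|z|^{-|j|}+b_j|z|^{|j|}$. Its values on the two boundary circles are $O(m)$, so $|b_j|\le CmR^{-|j|}$. Moreover,
$$\hat u_1(j)=|j|^{-1}\widehat{w\,\partial_\nu u_1}(j)+2b_j.$$
In case (i), Hölder's inequality gives $\|w\,\partial_\nu u_1\|_{L^r}\le Cm$ with $1/r=1-\kappa/2$. By (6),
$$\|u_1\|_{L^\infty}\le CN^{2-2s-\kappa/2}+o(1)\to0.$$
In case (ii), Parseval's identity gives $\|u_1\|_{L^2}\le Cm/N+o(1)\to0$. ∎

## 4. A Lipschitz ring on which the iteration diverges

Fix $a\in(0,1/4)$ and put $\gamma_0=(1-a)\pi/2$. The notch will have opening angle $\pi a$. We identify $\mathbb T$ with $(-\pi,\pi]$ and write $z=e^{i\theta}$ on $\mathbb T$.

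### 4.1. Resonant weights

Let $0<\varepsilon<a$ and $d_n=\lceil\ln^2n\rceil$. For a weight $w\in L^q$, $q>1$, set
$$h_n=w\cos n\theta,\qquad g_n=\Lambda^{-1}h_n.$$
Apart from the zero mode, $g_n$ is the temperature produced by the flux $\cos n\theta$.

**Definition 4.1.** The integer $n$ is *resonant* for $w$ if
$$\sum_{|j|\le n+2d_n}\frac{|\hat h_n(j)|}{1+|j|}<n^{-1+\varepsilon},\tag{R1}$$
$$\Big|\int_{\mathbb T}g_nw\,d\theta\Big|>n^{-2a-\varepsilon},\tag{R2}$$
$$\|g_nw\|_{-1/2,\mathbb T}<n^{-2a+\varepsilon}.\tag{R3}$$

Condition (R1) says that the visible part of $g_n$ has size about $1/n$. Condition (R2) says that its integral over the boundary is much larger. Condition (R3) will control the first term of (9).

**Lemma 4.1.** *If $w_m\rightharpoonup w$ in $L^q$, $1<q<2$, and $n$ is resonant for $w$, then $n$ is resonant for $w_m$ for all large $m$.*

**Proof.** By (6), the functions $g_n$ belonging to $w_m$ converge uniformly. Their products with $w_m$ converge weakly in $L^q$, hence strongly in $H^{-1/2}(\mathbb T)$. So the left-hand sides of (R1)–(R3) converge. ∎

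Let $F_n=\sum_{|j|<n}(1-|j|/n)e^{ij\theta}$ be the Fejér kernel. It satisfies $0\le F_n\le Cn(1+n|\theta|)^{-2}$, and $F_n\ge cn$ for $|\theta|\le1/n$. Consequently, with constants depending only on $a$,
$$F_n*|\theta|^{1-a}\asymp(|\theta|+1/n)^{1-a},\qquad F_n*|\theta|^{a-1}\le C(|\theta|+1/n)^{a-1}.\tag{11}$$

**Lemma 4.2.** *For every $n\ge1$ there is a smooth even weight $w_n^*\asymp(|\theta|+1/n)^{a-1}$ such that $w_n^*\cos n\theta$ has no Fourier modes with $|j|<n$. The constants depend only on $a$.*

**Proof.** Let $P=F_n*(1-z)^{1-a}$. This is a polynomial in $z$ of degree less than $n$ with real coefficients. The values of $(1-z)^{1-a}$ lie in the convex sector $|\arg|\le\gamma_0$. Hence (11) gives, on $\mathbb T$,
$$|\operatorname{Im}P|\le\sin\gamma_0\,|P|,\qquad\operatorname{Re}P\asymp|P|\asymp(|\theta|+1/n)^{1-a}.$$
In particular, $\operatorname{Re}P>0$ in the closed unit disc. Define the polynomial
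$$Y(z)=P(z)+\tfrac12z^{2n}\big(P(z)-P(1/z)\big).$$
On $\mathbb T$ we have $Y=P+iz^{2n}\operatorname{Im}P$. Thus $|Y|\asymp|P|$ there, and $Y$ has no zeros in the closed disc by Rouché's theorem.

Put $w_n^*=\operatorname{Re}P/|Y|^2$. This weight is even and has the required size. On $\mathbb T$,
$$\operatorname{Re}(z^{-n}Y)=\operatorname{Re}(z^{-n}P)-\sin n\theta\,\operatorname{Im}P=\cos n\theta\,\operatorname{Re}P.$$
Therefore $w_n^*\cos n\theta=\operatorname{Re}(z^n/Y)$. The assertion follows because $1/Y$ is holomorphic in the closed disc. ∎

**Proposition 4.3.** *There is $L>1$, depending only on $a$, with the following property. Let $w$ be even, smooth and positive for $\theta\ne0$, and suppose that $|\theta|^{1-a}w(\theta)\to c_0>0$ as $\theta\to0$. Let $\ell>0$ and $0<\varepsilon<a$. Then every sufficiently large $n$ is resonant for some even weight $w^\sharp$ with*
$$w\le w^\sharp\le Lw,\qquad w^\sharp=w\ \text{ for }|\theta|\ge\ell.$$

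**Proof.** Decrease $\ell$ so that $c_0/2\le|\theta|^{1-a}w\le2c_0$ for $0<|\theta|<\ell$. Fix an even $\chi\in C_c^\infty(-\ell,\ell)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Put
$$b=\chi w/c_0,\qquad b_n=(2F_{4n}-F_{2n})*b,\qquad\mu=n^{-a}F_{2n}\cos6n\theta.$$
Here convolution is normalized to multiply Fourier coefficients. Both $b-b_n$ and $\mu$ have no modes with $|j|\le2n$.

Since $0\le b\le2|\theta|^{a-1}$, (11) gives $|b_n|+|\mu|\le C(a)(|\theta|+1/n)^{a-1}$. So there is $A=A(a)$ with $Aw_n^*\ge|b_n|+|\mu|$. For $l\in\{-1,0,1\}$ define
$$w_l=w+c_0\chi\,(Aw_n^*-b_n+l\mu).$$
These weights are even and equal to $w$ for $|\theta|\ge\ell$. They satisfy $w\le w_l\le Lw$ with $L=L(a)$. In the rest of the proof, constants may depend on $w$, $\chi$ and $\varepsilon$.

*Condition (R1).* Write
$$w_l=(1-\chi^2)w+c_0\chi\,\Xi,\qquad\Xi=Aw_n^*+(b-b_n)+l\mu.$$
The functions $(1-\chi^2)w$ and $\chi$ are smooth and independent of $n$. The function $\Xi\cos n\theta$ is bounded in $L^1$ and has no modes with $|j|<n$. Therefore $h_n=w_l\cos n\theta$ satisfies
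$$|\hat h_n(j)|\le C\big(1+(n-|j|)_+\big)^{-2}.$$
The sum in (R1) is $O(d_n/n)$, so (R1) holds for all three weights when $n$ is large.

*Condition (R3).* Put $\varepsilon'=\varepsilon/4$, $1/r_1=1-a+\varepsilon'$ and $1/r_2=a-2\varepsilon'$. The weights $w_l$ are bounded in $L^{r_1}$. Hence $\hat h_n$ is bounded in $\ell^{r_1'}$, where $1/r_1'=a-\varepsilon'$. Apply the Hausdorff–Young inequality to $g_n$, using (R1) for $|j|\le n$ and Hölder's inequality for $|j|>n$. Since $1/r_2'-1/r_1'=1-2a+3\varepsilon'$, we get
$$\|g_n\|_{L^{r_2}}\le Cn^{-1+\varepsilon}+Cn^{-2a+3\varepsilon'}\le Cn^{-2a+3\varepsilon'}.$$
Thus $g_nw_l$ is $O(n^{-2a+3\varepsilon'})$ in $L^{1/(1-\varepsilon')}\subset H^{-1/2}(\mathbb T)$. This proves (R3) for all three weights when $n$ is large.

*Condition (R2).* The functional $Q(y)=\int_{\mathbb T}y\,\Lambda^{-1}(y\cos n\theta)\,d\theta$ is quadratic, so
$$Q(w_1)+Q(w_{-1})-2Q(w_0)=2c_0^2\,Q(\chi\mu).$$
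All Fourier coefficients of $\mu$ are nonnegative, and $\hat\mu(j)\ge n^{-a}/4$ for $5n\le|j|\le7n$. Hence
$$Q(\mu)=\pi\sum_{j\ne0}\frac{\hat\mu(-j)\big(\hat\mu(j-n)+\hat\mu(j+n)\big)}{|j|}\ge cn^{-2a}.$$
The kernel of $\Lambda^{-1}$ is integrable, which gives
$$|Q(\chi\mu)-Q(\mu)|\le C\|\mu\|_{L^1}\|(1-\chi)\mu\|_{L^\infty}\le Cn^{-1-2a}.$$
So $|Q(w_l)|\ge cn^{-2a}$ for at least one $l$. For large $n$, this $w_l$ is the required weight. ∎

### 4.2. Realization of the weights by a boundary

We describe a ring by the angle between its inner boundary and the circles centred at the origin. For $0<\gamma<\pi/2$, let $\mathcal V_\gamma$ be the set of odd measurable functions $v:\mathbb T\to[-\gamma,\gamma]$. Fix $q\in(1,2)$ with $q\gamma<\pi/2$.

**Lemma 4.4.** *To each $v\in\mathcal V_\gamma$ one can assign a conformal map $\psi_v$ of $\{1<|z|<2\}$ onto a Lipschitz ring $\Omega_v$, with $\psi_0(z)=z$, so that the following hold.*

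*(i) The weight of $\Omega_v$ is $w_v=B_ve^{\tilde v}$, where $B_v$ is even, continuous and positive. The functions $w_v$ and $1/w_v$ are bounded in $L^q$ uniformly in $v$.*

*(ii) If $v_m\to v$ weak-$*$ in $L^\infty$, then $B_{v_m}\to B_v$ and $\psi_{v_m}\to\psi_v$ uniformly on $\mathbb T$. If $v_m\to v$ in $L^2$, then also $w_{v_m}\rightharpoonup w_v$ in $L^q$.*

*(iii) On any open arc where $v$ is smooth, $\psi_v$ and $w_v$ are smooth and $w_v>0$.*

The proof is in Appendix A.2.

From now on we choose $\gamma\in(\gamma_0,\pi/2)$ such that
$$\cos\gamma_0/\cos\gamma>L,\tag{12}$$
where $L$ is the constant of Proposition 4.3. Call $v\in\mathcal V_\gamma$ *admissible* if it is smooth for $\theta\ne0$ and equals $-\gamma_0\operatorname{sgn}\theta$ near $0$.

The conjugate of $(\pi\operatorname{sgn}\theta-\theta)/2$ is $\ln|2\sin(\theta/2)|$. So for admissible $v$, the function $\tilde v-(a-1)\ln|2\sin(\theta/2)|$ is smooth, and Proposition 4.3 applies to $w_v$.

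The next lemma uses a fine corrugation, which increases arclength while hardly changing the conformal map.

**Lemma 4.5.** *Let $v$ be admissible, $\ell>0$ and $n_0\in\mathbb N$. There is an admissible $v'$, equal to $v$ for $|\theta|\ge\ell$, such that some $n\ge n_0$ is resonant for $w_{v'}$.*

**Proof.** We first choose the profile of the corrugation. Let $\eta_0$ be a step function of mean zero such that $\eta_0-\gamma_0$ takes only the values $\pm\gamma$. The function $\exp(\tilde\eta_0-i(\eta_0-\gamma_0))$ extends holomorphically to the disc, with argument in $[-\gamma,\gamma]$ and value $e^{i\gamma_0}$ at the origin. Its modulus is at most its real part divided by $\cos\gamma$, so it lies in the Hardy space $H^1$. The mean value property gives
$$\frac1{2\pi}\int_{\mathbb T}e^{\tilde\eta_0}\,d\theta=\frac{\cos\gamma_0}{\cos\gamma}>L.$$
By Fatou's lemma, a suitable Fejér mean $\eta$ of $\eta_0$ also has the mean of $e^{\tilde\eta}$ greater than $L$. This $\eta$ is a trigonometric polynomial of mean zero with $|\eta-\gamma_0|\le\gamma$. The function
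$$M(\varrho)=\frac1{2\pi}\int_{\mathbb T}e^{\varrho\tilde\eta}\,d\theta$$
is strictly convex, with $M(0)=1$, $M'(0)=0$ and $M(1)>L$. Hence $M^{-1}:[1,L]\to[0,1]$ is well defined and continuous.

Decrease $\ell$ so that $v=-\gamma_0$ on $(0,\ell)$. Proposition 4.3 with $w=w_v$ provides $n\ge n_0$ and $w^\sharp$. Approximate $M^{-1}(w^\sharp/w_v)$ almost everywhere on $(0,\ell)$ by functions $\varrho\in C_c^\infty(0,\ell)$ with $0\le\varrho\le1$. Then $w_vM(\varrho(|\theta|))\to w^\sharp$ in $L^q$ by dominated convergence. By Lemma 4.1 we can fix $\varrho$ so that $n$ is resonant for $w_vM(\varrho(|\theta|))$.

For $m\in\mathbb N$ put
$$v_m(\theta)=v(\theta)+\operatorname{sgn}\theta\ \varrho(|\theta|)\,\eta(m|\theta|).$$
On $(0,\ell)$ this is a convex combination of $-\gamma_0$ and $\eta(m\theta)-\gamma_0$. So $v_m$ is admissible. Also $v_m\to v$ weak-$*$. Since $\varrho$ is smooth and $\eta$ is a trigonometric polynomial of mean zero,
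$$\tilde v_m=\tilde v+\varrho(|\theta|)\,\tilde\eta(m|\theta|)+o(1)$$
uniformly. Lemma 4.4 and averaging over the fast variable give $w_{v_m}\rightharpoonup w_vM(\varrho(|\theta|))$ in $L^q$. By Lemma 4.1 we may take $v'=v_m$ with $m$ large. ∎

**Proposition 4.6.** *There is $v\in\mathcal V_\gamma$, smooth for $\theta\ne0$, such that infinitely many integers are resonant for $w_v$. The inner boundary of $\Omega_v$ can be placed in any prescribed neighbourhood of the unit circle.*

**Proof.** Start with an admissible $v^{(0)}$ supported in $(-\ell_1,\ell_1)$. Given $v^{(j-1)}$ and $\ell_j$, Lemma 4.5 provides an admissible $v^{(j)}$ that equals $v^{(j-1)}$ for $|\theta|\ge\ell_j$ and has a resonant integer $n_j\ge j$. By Lemmas 4.1 and 4.4(ii), there is $\ell_{j+1}\in(0,\ell_j/2)$ such that $n_j$ remains resonant for every element of $\mathcal V_\gamma$ that equals $v^{(j)}$ for $|\theta|\ge\ell_{j+1}$.

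The sequence $v^{(j)}$ is eventually constant on each compact set not containing $0$. Its limit $v$ is therefore smooth for $\theta\ne0$, and every $n_j$ is resonant for $w_v$. If $\ell_1$ is small, then $\psi_v$ is uniformly close to the identity on $\mathbb T$ by Lemma 4.4(ii). ∎

### 4.3. Discrepancy principle and divergence

**Theorem 4.7.** *Let $1/2\le s<1$ and $0<p<1-s$. There exist a Lipschitz ring $\Omega$, a harmonic function $u^\dagger\in H^1(\Omega)\cap C(\overline\Omega)$ and a sequence $\delta_j\to0$ with the following properties.*

*(i) The curve $\Gamma_u$ is $C^\infty$ except at one point. It can be placed in any prescribed neighbourhood of the unit circle.*

*(ii) The data $(\Phi,T)$ are real analytic, and $(\varphi^\dagger,t^\dagger)\in H^{s-1}(\Gamma_u)\times H^s(\Gamma_u)$.*

*(iii) For every $\tau>1$ and all sufficiently large $j$, the output of CCBM-GKB at noise level $\delta=\delta_j$ satisfies*
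$$\Big|\int_{\Gamma_u}t_{k(\delta)}^\delta\,d\sigma\Big|\ge\ln^p(1/\delta)$$
*for every $f^\delta$ with $\|f^\delta-f\|_{0,\Omega}\le\delta$, including $f^\delta=f$.*

**Proof.** *Step 1: the ring.* Choose $\beta\in(p,1-s)$, and then $a\in(0,1/4)$ with $\beta-3a>p$. This determines $L$. Choose $\gamma$ as in (12) and $q$ as in Lemma 4.4, and put
$$\kappa=1-1/q,\qquad\varepsilon=\tfrac13\min\{a,\ \kappa,\ 1-s-\beta\}.$$
Let $\Omega$ be the ring of Proposition 4.6, with weight $w$ and $R=2$. Then (i) holds.

*Step 2: the solution.* For a resonant $n$, put
$$T_n=n^\beta S_{n+2d_n}g_n.$$
By (R1), both $T_n$ and $\tilde T_n$ are bounded by $2n^{\beta+\varepsilon-1}$, and their $\theta$-derivatives are bounded by $Cn^{\beta+\varepsilon}$. Since $w$ and $1/w$ are integrable, the same bounds hold, up to constants, for their norms in $L^2(\Gamma_u)$ and $H^1(\Gamma_u)$ respectively. The flux $w^{-1}\Lambda T_n$ is the arclength derivative of $\tilde T_n$. Hence $\mathcal CT_n\in X$, and interpolation gives
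$$\|T_n\|_{s,\Gamma_u}+\|w^{-1}\Lambda T_n\|_{s-1,\Gamma_u}\le Cn^{\beta+\varepsilon+s-1}\le Cn^{-\varepsilon},\qquad\|T_n\|_{L^\infty}\le2n^{-1/2}.\tag{13}$$

Select resonant integers $n_1<n_2<\cdots$ inductively, and write
$$\delta_j=2^{-n_j-d_{n_j}},\qquad x_j'=\sum_{l<j}\mathcal CT_{n_l}.$$
We require $n_j\ge2n_{j-1}$, $n_j^{-1/2}\le\delta_{j-1}^2$, and
$$|\langle x_j',\xi\rangle|\le\|\xi\|+n_j\|K\xi\|_{0,\Omega}\qquad\text{for all }\xi\in X.\tag{14}$$
Condition (14) holds for all large $n_j$, because $x_j'$ is already fixed and the range of $K^*$ is dense in $X$.

Set
$$t^\dagger=\sum_jT_{n_j},\qquad u^\dagger=\mathcal Ut^\dagger.$$
By (13), the series converges uniformly and in $H^s(\Gamma_u)$, and the corresponding fluxes converge in $H^{s-1}(\Gamma_u)$. Since $s\ge1/2$, we have $u^\dagger\in H^1(\Omega)\cap C(\overline\Omega)$. The function $u^\dagger$ extends harmonically across $\Gamma_m$. This proves (ii).

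*Step 3: a competitor with almost the same data.* Write $n=n_j$ and $\delta=\delta_j$, and put
$$x=x_j'+n^\beta\,\mathcal Cg_n,\qquad\text{where}\quad\mathcal Cg_n=\big(\cos n\theta-\hat h_n(0)/w,\ g_n\big)\in X.$$
The temperature component of $x$ differs from $t^\dagger$ by
$$n^\beta(g_n-S_{n+2d_n}g_n)-\sum_{l>j}T_{n_l}.$$
The Fourier coefficients of $\Lambda g_n$ are bounded uniformly in $n$. So (7) and (13) yield
$$\|Kx-f\|_{0,\Omega}\le Cn^\beta2^{-n-2d_n}+C\delta^2=o(\delta).$$
For large $j$, every allowed $f^\delta$ therefore satisfies $\|f^\delta-Kx\|_{0,\Omega}\le\tau_0\delta$ with $\tau_0=(1+\tau)/2$.

*Step 4: the iteration selects the competitor.* Apply (9) to $g_n$ with $p_1=\cos n\theta$ and $p_2=0$. By (R1), $\|\hat h_n(0)/w\|_{0,\Gamma_u}\le Cn^{-1+\varepsilon}$. Together with (R3) and (14), this shows that $x$ satisfies (10) with
$$A_0\le Cn^{\beta-2a+\varepsilon},\qquad A_1\le Cn^52^n.$$
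We have $A_1\delta\le Cn^52^{-d_n}\to0$. By Lemma 3.1 and (2), the difference $\xi=\phi_{k(\delta)}^\delta-x$ satisfies
$$\|\xi\|\le Cn^{\beta-2a+\varepsilon},\qquad\|K\xi\|_{0,\Omega}\le2\tau\delta.\tag{15}$$

*Step 5: the integral of the temperature.* Pairing with $\mathcal C1=(0,1)$ integrates the temperature component over $\Gamma_u$. Apply (9) with $g=1$, $p_1=0$ and $p_2=S_nw$. By (6), (15) and $\kappa\ge3\varepsilon$,
$$|\langle\mathcal C1,\xi\rangle|\le Cn^{-\kappa}\|\xi\|+Cn^52^n\delta\le Cn^{\beta-2a-2\varepsilon}+o(1).$$
On the other hand, (R2) and (13) give $|\langle\mathcal C1,x\rangle|\ge n^{\beta-2a-\varepsilon}-C$. Since $\beta-2a-\varepsilon>p$, for large $j$ we obtain
$$\Big|\int_{\Gamma_u}t_{k(\delta)}^\delta\,d\sigma\Big|\ge\tfrac12n^{\beta-2a-\varepsilon}\ge n^p.$$
Finally, $\ln(1/\delta)=(n+d_n)\ln2\le n$ for large $j$. This proves (iii). ∎

**Remark 4.1.** The proof uses the algorithm only through (2) and Lemma 3.1. The same example therefore defeats Tikhonov regularization of the CCBM in $X$, with the parameter chosen so that the residual equals $\tau\delta$. Indeed, that output $\phi$ satisfies $\|\phi\|\le\|x\|$ under the hypotheses of Lemma 3.1. Hence
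$$\|\phi-x\|^2\le2\langle x,x-\phi\rangle\le2A_0\|\phi-x\|+4\tau A_1\delta,$$
which gives the conclusion of the lemma.

**Remark 4.2.** The data do determine the temperature. The boundary fitting formulation in [1, Appendix A.2] has the search space $H^{1/2}(\Gamma_u)$, which contains $t^\dagger$. By Nemirovskii's theorem, GKB with the discrepancy principle converges in that space for the solution of Theorem 4.7. The divergence comes from using $X$ as the search space.

## 5. Conclusions

The CCBM avoids fractional Sobolev norms by searching for both missing data in $L^2(\Gamma_u)$. On Lipschitz domains this makes Assumption 1 sharp: no condition $(\varphi^\dagger,t^\dagger)\in H^{s-1}\times H^s$ with a fixed $s<1$ guarantees even that the mean reconstructed temperature stays bounded. Each individual planar ring allows some $s<1$ for convergence of the temperature in $H^{-1/2}(\Gamma_u)$, and $C^{1,\alpha}$ rings allow all finite energy solutions.

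The example is planar and concerns the infinite dimensional iteration in exact arithmetic. Divergence is proved along a sequence of noise levels, and we do not claim that the range $p<1-s$ is the largest possible. Whether the convergence in Theorem 3.2 holds in $L^2(\Gamma_u)$ when the noise comes from the Cauchy data is not decided here.

## Appendix

### A.1. Proof of Lemma 3.1

In this proof $\|\cdot\|$ also denotes the norm of $L^2(\Omega)$. By the Hahn–Banach theorem, (10) gives $x=x_0+K^*y$ with $\|x_0\|\le A_0$ and $\|y\|\le A_1$. The residuals tend to the distance from $f^\delta$ to the range of $K$, which is at most $\tau_0\delta$. So $k=k(\delta)$ is finite, and $\|K(\phi_k^\delta-x)\|\le2\tau\delta$. If $k=0$, take $\xi=x$ in (10). Assume now that $k\ge1$.

Let $\mathfrak m$ be the spectral measure of $f^\delta$ for $KK^*$. We use the following standard facts [6, Chapter 2]. For $j\le k$, the residual is $r_j(KK^*)f^\delta$, where $r_j$ is a polynomial of degree $j$ with $r_j(0)=1$. These polynomials are orthogonal for $\lambda\,d\mathfrak m(\lambda)$, and their zeros are positive, simple and interlacing. Put $\rho=-r_k'(0)$.

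Choose $\vartheta\in(0,1)$ with $(1-\vartheta)\tau>\tau_0$, and let $r=(1-\vartheta)r_{k-1}+\vartheta r_k$. Orthogonality gives $\int r_kr_{k-1}\,d\mathfrak m=\int r_k^2\,d\mathfrak m\ge0$. Since (2) fails at step $k-1$,
$$\int r^2\,d\mathfrak m\ge(1-\vartheta)^2\tau^2\delta^2.$$

By interlacing, $r$ has $k$ positive zeros $\lambda_1<\dots<\lambda_k$, and $\sum_j1/\lambda_j=-r'(0)\ge\vartheta\rho$. The polynomial $\Pi=r/(1-\lambda/\lambda_1)$ has degree $k-1$, and its leading coefficient has the same sign as that of $r_{k-1}$. Hence $\int\lambda r\Pi\,d\mathfrak m\ge0$. It follows that
$$\int r^2\,d\mathfrak m\le\int\Big(r^2+\frac\lambda{\lambda_1}r\Pi\Big)d\mathfrak m=\int\Big(1-\frac\lambda{\lambda_1}\Big)\Pi^2\,d\mathfrak m\le\int e^{-\vartheta\rho\lambda}\,d\mathfrak m.$$
In the last step, the integrand is nonpositive for $\lambda\ge\lambda_1$, and we used $1-u\le e^{-u}$ on $[0,\lambda_1]$. Consequently,
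$$(1-\vartheta)\tau\delta\le\tau_0\delta+\|e^{-\vartheta\rho KK^*/2}Kx\|\le\tau_0\delta+C\big(\rho^{-1/2}A_0+\rho^{-1}A_1\big).$$
This yields
$$\delta\sqrt\rho\le C\big(A_0+\sqrt{A_1\delta}\big).\tag{A.1}$$

With $q_k=(1-r_k)/\lambda$ we have
$$x-\phi_k^\delta=r_k(K^*K)x-q_k(K^*K)K^*(f^\delta-Kx).$$
On $[0,1/\rho]$, the polynomials satisfy $0\le r_k\le1$ and $0\le q_k\le\rho$. Split the spectrum of $K^*K$ at a point $\lambda\le1/\rho$. Use this identity below $\lambda$ and the residual bound above $\lambda$ to obtain
$$\|x-\phi_k^\delta\|\le A_0+\sqrt\lambda\,A_1+\tau\delta\sqrt\rho+2\tau\delta/\sqrt\lambda.$$
Take $\lambda=\min\{1/\rho,\ \delta/A_1\}$, with $\delta/0=\infty$, and apply (A.1). ∎

### A.2. Proof of Lemma 4.4

Write $v=\sum_{j\ge1}\alpha_j\sin j\theta$. For $1<|z|<4$ define
$$G_v(z)=c_v-\sum_{j\ge1}\frac{\alpha_j}{1-4^{-j}}\big(z^{-j}+4^{-j}z^j\big),\qquad G_v^0(z)=-\sum_{j\ge1}\alpha_jz^{-j}.$$
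The function $G_v$ is real on $|z|=2$. Choose the real constant $c_v$ so that $e^{G_v}$ has mean $1$ on that circle. The function $G_v^0$ is holomorphic for $|z|>1$ and has boundary values $\tilde v+iv$. The difference $G_v-G_v^0$ is holomorphic in $1/4<|z|<4$ and locally bounded there, uniformly in $v$. Since $\operatorname{Im}G_v$ is bounded with boundary values $v$ and $0$, we have $|\operatorname{Im}G_v|\le\gamma$ in $1<|z|<2$.

Likewise $|\operatorname{Im}G_v^0|\le\gamma$, so
$$\cos(q\gamma)\,|e^{\pm qG_v^0}|\le\operatorname{Re}e^{\pm qG_v^0}.$$
The right-hand side has mean $1$ on every circle $|z|=r>1$. Thus $e^{\pm G_v^0}$ lie in the Hardy space $H^q$ of the exterior disc, with uniformly bounded norms.

Define $\psi_v$ by
$$z\psi_v'/\psi_v=e^{G_v},\qquad\psi_v(2)=2.$$
The choice of $c_v$ makes $\ln(\psi_v/z)$ single valued. By the Hardy space bound, $\psi_v$ extends continuously to $\mathbb T$ and is absolutely continuous there. On each circle $|z|=r\in[1,2]$ we have $\partial_\theta\ln\psi_v=ie^{G_v}$ a.e. Therefore $\arg\psi_v$ increases strictly, by $2\pi$ in total, and
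$$\big|\partial_\theta\ln|\psi_v|\big|\le\tan\gamma\ \partial_\theta\arg\psi_v.$$
Each of these circles is thus mapped bijectively onto a Lipschitz graph in polar coordinates. The outer one is mapped onto $\partial B$. Also $|\psi_v|$ increases strictly along rays, because $\operatorname{Re}e^{G_v}>0$. By the argument principle, $\psi_v$ maps the annulus conformally onto a Lipschitz ring.

On $\mathbb T$ we have $|\psi_v'|=B_ve^{\tilde v}$ with $B_v=|\psi_v|\,|e^{G_v-G_v^0}|$. The functions $\ln(\psi_v/z)$ are uniformly bounded and equicontinuous on $\mathbb T$, by the $L^q$ bound on their derivatives and because their means equal their means on $|z|=2$. All Laurent coefficients are real, so $B_v$ is even. This proves (i).

Suppose $v_m\to v$ weak-$*$. Then each coefficient $\alpha_j$ converges. Hence $G_{v_m}$ converges uniformly on $|z|=2$, and $G_{v_m}-G_{v_m}^0$ converges uniformly on $\mathbb T$. The Laurent coefficients of $\ln(\psi_{v_m}/z)$ converge, and equicontinuity gives uniform convergence on $\mathbb T$. This is the first assertion of (ii). If $v_m\to v$ in $L^2$, then $\tilde v_m\to\tilde v$ in $L^2$. So $w_{v_m}\to w_v$ in measure, and the uniform $L^q$ bound gives weak convergence.

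Finally, $\tilde v$ is smooth on every open arc on which $v$ is smooth. The formulas for $\psi_v$ and $w_v$ then give (iii). ∎
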